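\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\textbf{String-Averaging for Best Approximation with Countably Many Convex Sets: Optimal Exponents for Predetermined Strings and Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Nisenbaum proved that static string-averaging, combined with Halpern's anchoring, finds the point nearest to a given anchor in the intersection of countably many closed convex sets. Their theorem allows any fit set of strings with positive weights, and it gives no rate. We determine the best exponent that can be guaranteed in $\R^d$, $d\ge2$, when the intersection has an interior point and the strings and weights may depend on the sets but not on the anchor.

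Let $0\le s\le1$ and $\alpha=1/(2+s(d-1))$. Every such family admits a static method whose string lengths have a finite $s$-th moment and whose error after $k$ iterations is $O(k^{-\alpha}\log k)$. Conversely, we construct one family in each dimension on which every predetermined method with bounded $s$-th moments, even a fully dynamic one with any steering sequence, has error exceeding $k^{-\alpha}(\log k)^{-9}$ infinitely often, for almost every infeasible anchor. Thus strings of finite mean length cannot improve the worst-case exponent $1/(d+1)$ of Combettes' simultaneous algorithm with well-chosen weights, whereas strings of infinite mean length can raise it to $1/2$ and no further. For the standard steering sequence we also find, for each individual family with an interior point, the optimal exponent of the distance to the intersection, uniformly over bounded sets of anchors.

\medskip
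\noindent\textbf{Keywords}: String-averaging; best approximation problem; infinitely many sets; Halpern iteration; Combettes algorithm; rate of convergence; lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A string-averaging method projects the current point successively onto the sets listed in a string of indices, does so for several strings, and takes a weighted mean of the end-points. Moving this mean slightly towards a fixed point $u$, the anchor, gives a method for the \textit{best approximation problem} (BAP). This is the problem of finding the point $P_F(u)$ nearest to $u$ in the intersection $F$ of the sets.

Censor and Nisenbaum \cite{CN} introduced these methods for finite and for countable families of firmly nonexpansive operators. In their method for the countable case \cite[Algorithm 8]{CN}, the user fixes countably many finite strings and their weights in advance. Strings of length one give the simultaneous algorithm of Combettes \cite{Combettes}. Since convergence holds for every admissible choice, their theorem does not tell whether longer strings gain anything, or how the weights should be distributed.

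These questions matter particularly in the infinite case. A total weight of one must be shared by infinitely many strings, so the weights cannot be bounded away from zero. Higher accuracy requires more sets, and each of them receives less weight. One can put many sets into one string, but then the string becomes long. We determine the outcome of this trade-off.

\subsection{Contribution and structure of the paper}

We consider metric projections onto countably many closed convex sets in $\R^d$, $d\ge2$, whose intersection has an interior point. The strings, weights and steering parameters are \textit{predetermined}: they may be designed with complete knowledge of the sets, but they do not depend on the anchor or on the iterates. We measure the string lengths by their $s$-th moment with respect to the weights, where $0\le s\le1$. The value $s=1$ gives the mean length, and $s=0$ places no restriction on the lengths. Throughout the paper,
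\begin{equation}\label{eq:alpha}
\alpha:=\frac{1}{2+s(d-1)}.
\end{equation}

First, for every such family we construct a static method with a finite $s$-th moment for which $\|x^k-P_F(u)\|=O(k^{-\alpha}\log k)$ for all anchors (Theorem \ref{thm:upper}). For $s=1$ it is Combettes' algorithm with suitable weights.

Our main result, Theorem \ref{thm:lower}, shows that this exponent cannot be improved. We construct a family of sets with continuously differentiable boundaries whose intersection is a solid paraboloid. On this family, every predetermined method with bounded $s$-th moments satisfies
\[
\limsup_{k\to\infty}\,k^{\alpha}(\log k)^9\,\|x^k-P_F(u)\|=\infty
\]
for almost every anchor $u\notin F$ and every starting point. The strings and weights may change at every iteration, and the steering sequence is arbitrary. Hence the quasi-dynamic and fully dynamic schemes discussed in \cite{CN}, when predetermined and applied to countable families, cannot improve the worst-case exponent of the static scheme.

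Finally, we treat each family separately. Suppose that about $\delta^{-D}$ of the sets are needed to describe $F$ to accuracy $\delta$. For the steering sequence $1/(k+2)$, and uniformly over bounded sets of anchors, the optimal exponent of $\dist(x^k,F)$ is then exactly $1/(1+sD)$ (Theorem \ref{thm:individual}).

Section \ref{sec:previous} discusses earlier work and Section \ref{sec:prelim} contains preliminaries. The three results are proved in Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:individual}. Section \ref{sec:special} treats simultaneous and sequential algorithms as special cases. It also shows that weights tailored to the anchor escape the dependence on the dimension.

\section{Previous related works}\label{sec:previous}

The anchored iteration is due to Halpern \cite{Halpern}. Wittmann \cite{Wittmann} covered steering parameters of order $1/k$, Bauschke \cite{Bauschke} treated finitely many operators in cyclic order, and Combettes \cite{Combettes} averaged countably many. String-averaging was introduced for convex feasibility by Censor, Elfving and Herman \cite{CEH}, and its dynamic form was studied by Censor and Zaslavski \cite{CZ}. Kong, Pajoohesh and Herman \cite{KPH} and Barshad and Censor \cite{BarshadCensor} proved convergence theorems for feasibility-seeking with infinitely many sets or operators.

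The closest rate result known to us is that of Barros, Guigues, Behling and Santos \cite{BGBS}. They bound the best approximation error of Halpern iterations for finitely many sets under H\"older error bounds. As in their work, our upper bounds pass through the distance to $F$. For iterations without anchoring, rates were obtained by Bargetz, Reich and Zalas \cite{BRZ} for dynamic string-averaging with finitely many sets, and by Reich and Zalas \cite{RZ} for simultaneous projections onto infinitely many subspaces. Random projection methods for infinitely many constraints are often analyzed under a condition of the form $\dist(x,F)^2\le c\sum_iw_i\dist(x,C_i)^2$; see, e.g., Nedi\'c \cite{Nedic}. We do not assume such a condition, and it can fail for all weights, as it does for half-spaces whose intersection is a ball.

For one nonexpansive operator $T$, Lieder \cite{Lieder} found the sharp bound of order $1/k$ on the residual $\|x^k-T(x^k)\|$ of Halpern's iteration, and Park and Ryu \cite{ParkRyu} proved a matching complexity lower bound. These results do not estimate the distance to the best approximation. We know of no earlier determination of the optimal exponent for countable families, even for Combettes' algorithm.

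Several of our tools are classical. Estimates based on an interior point go back to Gubin, Polyak and Raik \cite{GPR}. Lemma \ref{lem:reduction} combines the polytope approximation argument of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI} with Carath\'eodory's theorem, as is done in quantitative Helly theorems \cite{DLRS}. The sampling step in Section \ref{sec:individual} is the usual rounding of a fractional cover; compare Clarkson \cite{Clarkson}. Small functions whose gradient is prescribed on most of a cube, which we use in Subsection \ref{subsec:sets}, are a device familiar from Alberti \cite{Alberti}.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$, let $I$ be a countably infinite index set, and let $(C_i)_{i\in I}$ be closed convex subsets of $\R^d$ with $F:=\bigcap_{i\in I}C_i\ne\emptyset$. We write $P_i$ for the metric projection onto $C_i$ and $B_R$ for the closed ball of radius $R$ about the origin. Projections are firmly nonexpansive (see \cite[Chapter 4]{BC}), that is,
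\begin{equation}\label{eq:fne}
\|P_ix-P_ix'\|^2+\|(P_ix-x)-(P_ix'-x')\|^2\le\|x-x'\|^2 .
\end{equation}
For $p=P_F(u)$ we have $\langle u-p,q-p\rangle\le0$ for all $q\in F$, and hence
\begin{equation}\label{eq:normal}
\langle u-p,x-p\rangle\le\|u-p\|\dist(x,F)\qquad\text{for all }x\in\R^d.
\end{equation}

\begin{defn}
A \textit{string} is a vector $t=(t_1,\dots,t_m)$ of indices, with $m\ge1$. Its length is $\gamma(t):=m$ and its operator is $P[t]:=P_{t_m}\cdots P_{t_1}$. A \textit{pair} $(\Omega,w)$ consists of a finite or countable set $\Omega$ of strings and weights $w:\Omega\to(0,1]$ with sum one. It is \textit{fit} if every index occurs in one of its strings. A \textit{schedule} is a sequence $(\Omega_k,w_k)_{k\ge0}$ of pairs, not necessarily fit. It is \textit{static} if all its pairs are equal.
\end{defn}

\begin{flushleft}
\textbf{Algorithm 1. Anchored string-averaging with a predetermined schedule.}\\
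\textbf{Initialization:} Fix a schedule and numbers $\lambda_k\in[0,1]$ with $\sum_k\lambda_k=\infty$. Then take an anchor $u\in\R^d$ and a point $x^0\in\R^d$.\\
\textbf{Iterative step:} With $S_k:=\sum_{t\in\Omega_k}w_k(t)P[t]$, put
\begin{equation}\label{eq:alg}
x^{k+1}=\lambda_ku+(1-\lambda_k)S_kx^k .
\end{equation}
\end{flushleft}

Every steering sequence in the sense of \cite{CN} is allowed here. We call $\lambda_k=1/(k+2)$ the \textit{standard steering sequence}. With this sequence and a static fit schedule, Algorithm 1 is an instance of \cite[Algorithm 8]{CN}.

\begin{defn}
For $s\in[0,1]$, the \textit{$s$-th moment} of a pair $(\Omega,w)$ is $\sum_{t\in\Omega}w(t)\gamma(t)^s$. The \textit{$s$-cost} of the iterate $x^k$ is
\[
W_k:=\sum_{l=0}^{k-1}\sum_{t\in\Omega_l}w_l(t)\gamma(t)^s\ \ge\ k .
\]
\end{defn}

If the moments are bounded, then $W_k$ is of order $k$. For $s=1$, the cost $W_k$ is at most the number of projections in the first $k$ iterations. It does not charge for running strings in parallel.

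Let $S$ be a string operator or a weighted mean of string operators. Then $\|Sx-q\|\le\|x-q\|$ for all $q\in F$. For string operators this follows from \eqref{eq:fne}. Consequently, the series defining a weighted mean converges absolutely, and its sum is nonexpansive and fixes $F$. Taking $q=P_F(x)$ gives
\begin{equation}\label{eq:fejer}
\dist(Sx,F)\le\dist(x,F)\qquad\text{and}\qquad\|Sx-x\|\le2\dist(x,F).
\end{equation}

\begin{lem}\label{lem:basic}
Consider Algorithm 1 with the standard steering sequence. For all $q\in\R^d$ and $l\ge1$,
\begin{equation}\label{eq:onestep}
(l+1)^2\|x^l-q\|^2\le l^2\|S_{l-1}x^{l-1}-q\|^2+2(l+1)\langle u-q,x^l-q\rangle .
\end{equation}
In particular, $p=P_F(u)$ satisfies
\begin{equation}\label{eq:disttonorm}
(k+1)^2\|x^k-p\|^2\le\|x^0-p\|^2+2\|u-p\|\sum_{l=1}^k(l+1)\dist(x^l,F).
\end{equation}
\end{lem}

\begin{proof}
Apply $\|a+b\|^2\le\|b\|^2+2\langle a,a+b\rangle$ to
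\begin{equation}\label{eq:scaled}
(l+1)(x^l-q)=(u-q)+l(S_{l-1}x^{l-1}-q).
\end{equation}
This gives \eqref{eq:onestep}. Now take $q=p$, use \eqref{eq:normal}, and sum over $l$.
\end{proof}

\section{Static string-averaging for countably many convex sets: The upper bound}\label{sec:upper}

In this section $F$ has an interior point. After a translation, $B_r\subseteq F$ for some $r\in(0,1]$. Then every projection $P_i$ maps each ball $B_R$ into itself.

\subsection{Finite subfamilies that describe the intersection}

\begin{defn}
Let $R\ge1$ and $\delta>0$. A nonempty finite set $J\subseteq I$ is an \textit{$(R,\delta)$-reduction} if $\dist(x,F)\le\delta$ for every $x\in B_R\cap\bigcap_{i\in J}C_i$. The least cardinality of such a set is denoted by $N_R(\delta)$.
\end{defn}

\begin{lem}\label{lem:reduction}
There is a constant $c=c(d,r,R)$ such that $N_R(\delta)\le c\,\delta^{-(d-1)/2}$ for all $\delta\in(0,1]$.
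\end{lem}

\begin{proof}
Write $C^\circ:=\{a\mid\langle a,x\rangle\le1\text{ for all }x\in C\}$ and $A:=\bigcup_iC_i^\circ$. By the bipolar theorem, $F^\circ$ is the closure of $\conv A$, and $F=F^{\circ\circ}$. Also, $F^\circ\subseteq B_{1/r}$.

Put $\eta:=\sqrt{\delta/2}/R$. Let $Y$ be an $\eta$-net, with $O(\eta^{-(d-1)})$ points, of the sphere of radius $1+1/r$ about the origin. For each $y\in Y$ choose a point of $\conv A$ within $\eta^2$ of $P_{F^\circ}(y)$. By Carath\'eodory's theorem, it is a convex combination of points from at most $d+1$ of the sets $C_i^\circ$. Let $J$ consist of all the indices used, so that $|J|\le(d+1)|Y|$.

Let $0\ne x\in B_R\cap\bigcap_{i\in J}C_i$. Then $\langle P_{F^\circ}(y),x\rangle\le1+R\eta^2$ for all $y\in Y$. Let $a$ maximize $\langle\cdot,x\rangle$ over $F^\circ$. For some $\theta\ge1$ the point $y_0:=a+\theta x/\|x\|$ lies on the sphere, and $P_{F^\circ}(y_0)=a$. Choose $y\in Y$ with $\|y-y_0\|\le\eta$ and put $b:=P_{F^\circ}(y)$. Since $\langle y-b,a-b\rangle\le0$, firm nonexpansivity gives
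\[
\frac{\theta}{\|x\|}\langle x,a-b\rangle\le\langle(y_0-a)-(y-b),a-b\rangle\le\eta^2 .
\]
Hence $\langle a,x\rangle\le1+2R\eta^2$. Therefore $x/(1+2R\eta^2)\in F$, and $\dist(x,F)\le2R^2\eta^2=\delta$.
\end{proof}

A reduction can be used through its individual members or as one long string.

\begin{lem}\label{lem:contract}
Let $J$ be an $(R,\delta)$-reduction and put $\kappa:=r^2/(8R^2)$. Let $x\in B_R$ satisfy $\Delta:=\dist(x,F)\ge2\delta$. Then:\\
(i) Some $i\in J$ satisfies $\dist(P_ix,F)\le(1-\kappa)\Delta$.\\
(ii) If the string $t$ consists of $\lceil1/\kappa\rceil$ passes through $J$, then $\dist(P[t]x,F)\le\frac34\Delta\le(1-\kappa)\Delta$.
\end{lem}

\begin{proof}
Let $v\in B_R$ and $\varepsilon:=\max_{i\in J}\dist(v,C_i)$. For each $i\in J$, the point $rv/(r+\varepsilon)$ is a convex combination of $P_iv$ and a point of $B_r$, so it lies in $C_i$. Thus
\begin{equation}\label{eq:eb}
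\dist(v,F)\le\delta+\frac Rr\max_{i\in J}\dist(v,C_i).
\end{equation}

(i) By \eqref{eq:eb}, some $i\in J$ has $\dist(x,C_i)\ge r\Delta/(2R)$. Inequality \eqref{eq:fne} with $x'=P_F(x)$ gives $\dist(P_ix,F)^2\le(1-2\kappa)\Delta^2$.

(ii) Since $B_r\subseteq C_i$, we have $\langle v-P_iv,P_iv\rangle\ge r\|v-P_iv\|$, and so $\|v\|^2-\|P_iv\|^2\ge2r\|v-P_iv\|$. By \eqref{eq:fejer}, the polygonal path from $x$ along the string therefore has length at most
\[
\frac{\|x\|^2-\|P[t]x\|^2}{2r}\le\frac{2R\Delta}{r}.
\]
In one of the passes it has length at most $r\Delta/(4R)$. The initial point $v$ of that pass lies within this distance of every $C_i$ with $i\in J$. By \eqref{eq:eb}, $\dist(v,F)\le\delta+\Delta/4\le\frac34\Delta$. The later projections do not increase the distance to $F$.
\end{proof}

\subsection{The choice of strings and weights}

\begin{thm}\label{thm:upper}
Let $B_r\subseteq F$ and $s\in[0,1]$. There is a fit pair $(\Omega,w)$ with a finite $s$-th moment such that the static Algorithm 1, with the standard steering sequence, has the following property. For every integer $R\ge1$ there is a constant $c_R$ such that
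\begin{equation}\label{eq:upper}
\dist(x^k,F)+\|x^k-P_F(u)\|^2\le c_R\Big(2^{-j}+\frac{j^2N_R(2^{-j})^s}{k}\Big)
\end{equation}
for all $u,x^0\in B_R$ and all integers $j,k\ge1$. In particular,
\begin{equation}\label{eq:upperrate}
\|x^k-P_F(u)\|=O(k^{-\alpha}\log k),
\end{equation}
uniformly for $u$ and $x^0$ in bounded sets. For $s=1$ all strings can be taken of length one.
\end{thm}

\begin{proof}
For integers $R,j\ge1$, choose an $(R,2^{-j})$-reduction $J_{R,j}$ of least cardinality, and put
\[
m_{R,j}:=2^{-R}j^{-2}N_R(2^{-j})^{-s}.
\]
If $s=1$, give mass $m_{R,j}$ to each string $(i)$ with $i\in J_{R,j}$. If $s<1$, give mass $m_{R,j}$ to one string that makes $\lceil8R^2/r^2\rceil$ passes through $J_{R,j}$. In both cases, also give positive summable masses to all the strings $(i)$, $i\in I$. Masses given to the same string are added.

The contribution of $(R,j)$ to the sum of the masses multiplied by $\gamma(t)^s$ is at most $2^{-R}j^{-2}\lceil8R^2/r^2\rceil$. These contributions are summable. Dividing by the total mass therefore produces a fit pair with a finite $s$-th moment. Let $S$ be its weighted mean operator.

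Fix $R$ and $j$, and put $\delta:=2^{-j}$. Let $\mu\in(0,1)$ be $\kappa\,m_{R,j}$ divided by the total mass, where $\kappa=r^2/(8R^2)$. We claim that
\[
\dist(Sx,F)\le(1-\mu)\dist(x,F)+2\mu\delta\qquad\text{for all }x\in B_R .
\]
If $\dist(x,F)<2\delta$, this follows from \eqref{eq:fejer}. Otherwise, use the convexity of $\dist(\cdot,F)$, apply Lemma \ref{lem:contract} to one string, and apply \eqref{eq:fejer} to all the others.

The iterates stay in $B_R$. Put $a_k:=(k+1)(\dist(x^k,F)-2\delta)$. By the claim, convexity and $\dist(u,F)\le R$, we have $a_{k+1}\le R+(1-\mu)a_k$. Since $a_0\le R$, induction gives $a_k\le R/\mu$, that is,
\[
\dist(x^k,F)\le2\delta+\frac{R}{\mu(k+1)} .
\]
Substituting this in \eqref{eq:disttonorm} gives
\[
\|x^k-P_F(u)\|^2\le\frac{4R^2}{(k+1)^2}+4R\delta+\frac{2R^2}{\mu(k+1)} ,
\]
and \eqref{eq:upper} follows. Finally, choose $j$ with $2^{-j}$ of order $k^{-2\alpha}$. By Lemma \ref{lem:reduction}, $N_R(2^{-j})^s=O(k^{\alpha s(d-1)})=O(k^{1-2\alpha})$, which proves \eqref{eq:upperrate}.
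\end{proof}

\section{Dynamic string-averaging for countably many convex sets: The lower bound}\label{sec:lower}

In Theorem \ref{thm:upper}, the bound on the distance to $F$ is about the square of the bound on the error. A matching lower bound must therefore come from an error tangent to the boundary of $F$. The difficulty is that a schedule designed for the given sets might make their tangential displacements cancel.

We prevent this by constructing sets such that, at almost every boundary point, all the relevant projections push in the same tangential direction. An accurate run must then rely almost entirely on sets that touch $F$ very near its own solution. Two neighboring anchors must thus rely on different sets. Firm nonexpansivity shows that this is possible only if those sets receive a large total weight.

\subsection{The family of sets}\label{subsec:sets}

Put $n:=d-1$ and write points of $\R^d$ as $(\xi,y)\in\R^n\times\R$. A \textit{cube of level} $j\ge0$ is a set $Q=2^{-j}(m+[0,1)^n)$ with $m\in\mathbb Z^n$. Two distinct cubes of level $j\ge1$ are \textit{siblings} if they lie in the same cube of level $j-1$. We write $Q_j(\xi)$ for the cube of level $j$ that contains $\xi$. With $\eta_j:=(j+2)^{-2}$, the \textit{core} of $Q$ is $2^{-j}(m+[\eta_j,1-\eta_j]^n)$.

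Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals one on $[1,\infty)$. For a cube $Q$ as above, define
\[
b_Q(\xi):=a\,4^{-j}\eta_j^2\,(1+z_1)\prod_{i=1}^n\chi\Big(\frac{z_i}{\eta_j}\Big)\chi\Big(\frac{1-z_i}{\eta_j}\Big),\qquad z:=2^j\xi-m .
\]
Two differentiations in $\xi$ produce a factor $O(4^j\eta_j^{-2})$. We can therefore fix $a\in(0,1]$, depending only on $n$ and $\chi$, such that $\|\nabla^2b_Q\|\le1$ for all $Q$.

The function $b_Q$ is positive in the interior of $Q$. Elsewhere it vanishes together with all its derivatives. Hence $\|\nabla b_Q\|\le2^{-j}$ and $b_Q\le4^{-j}$. On the core of $Q$,
\begin{equation}\label{eq:slope}
\partial_1b_Q=\theta_j:=a\,2^{-j}(j+2)^{-4}.
\end{equation}
The numbers $\theta_j$ are decreasing and lie in $(0,1)$.

Our index set is $I:=\mathbb Q^n$. For $\sigma\in I$, let $\mathcal D_\sigma$ be the collection of maximal cubes that do not contain $\sigma$. It consists of the cubes of level zero other than $Q_0(\sigma)$ and of the siblings of the cubes $Q_j(\sigma)$, $j\ge1$. These cubes partition $\R^n\setminus\{\sigma\}$. Define
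\begin{equation}\label{eq:sets}
G_\sigma:=\sum_{Q\in\mathcal D_\sigma}b_Q,\qquad f_\sigma(\xi):=\tfrac12\|\xi\|^2-G_\sigma(\xi),\qquad C_\sigma:=\{(\xi,y)\mid y\ge f_\sigma(\xi)\}.
\end{equation}

\begin{lem}\label{lem:sets}
The function $G_\sigma$ is continuously differentiable, both $G_\sigma$ and $\nabla G_\sigma$ are $1$-Lipschitz, and
\begin{equation}\label{eq:gap}
0\le G_\sigma(\xi)\le\tfrac12\|\xi-\sigma\|^2 .
\end{equation}
The function $f_\sigma$ is convex and has a $2$-Lipschitz gradient. The intersection of the closed convex sets $C_\sigma$ is $F=\{(\xi,y)\mid y\ge\frac12\|\xi\|^2\}$.
\end{lem}

\begin{proof}
The sum over the cubes of $\mathcal D_\sigma$ of level at most $j$ is locally finite, and hence smooth. As the cubes are disjoint, its gradient and Hessian have norm at most one. These partial sums and their gradients converge uniformly as $j\to\infty$, which proves the first assertions. All the partial sums and their gradients vanish at $\sigma$, so \eqref{eq:gap} holds. The map $\nabla f_\sigma=\mathrm{Id}-\nabla G_\sigma$ is monotone and $2$-Lipschitz. Finally, \eqref{eq:gap} and the density of $I$ give $\sup_\sigma f_\sigma(\xi)=\frac12\|\xi\|^2$.
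\end{proof}

Every anchor outside $F$ has the form
\[
u(\xi,\rho):=p(\xi)+\rho\,(\xi,-1),\qquad p(\xi):=(\xi,\tfrac12\|\xi\|^2),\qquad\rho>0,
\]
and its best approximation from $F$ is $p(\xi)$.

For an integer $M\ge1$, let $X_M$ be the set of all $\xi\in[-M,M]^n$ with the following property: for every $j\ge0$, either $\xi$ lies in the core of $Q_j(\xi)$, or $b_{Q_j(\xi)}(\xi)\ge1/M$. These are Borel sets, and they increase with $M$.

\begin{lem}\label{lem:onesided}
Almost every $\xi\in\R^n$ belongs to some $X_M$. If $\xi\in X_M$ and $G_\sigma(\xi)<1/M$, then $\partial_1G_\sigma(\xi)\ge0$. If, in addition, $\sigma\notin Q_j(\xi)$, then $\partial_1G_\sigma(\xi)\ge\theta_j$.
\end{lem}

\begin{proof}
Within a cube of level zero, the points outside the cores of level $j$ have measure at most $2n\eta_j$. These numbers are summable. By the Borel--Cantelli lemma, almost every $\xi$ lies in the core of $Q_j(\xi)$ for all but finitely many $j$. Almost every $\xi$ also lies in the interior of every $Q_j(\xi)$, where $b_{Q_j(\xi)}$ is positive. This proves the first claim.

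If $\xi=\sigma$, then $\nabla G_\sigma(\xi)=0$. Otherwise, let $i$ be the least level with $\sigma\notin Q_i(\xi)$. Then $Q_i(\xi)\in\mathcal D_\sigma$, so $b_{Q_i(\xi)}(\xi)=G_\sigma(\xi)<1/M$. Thus $\xi$ lies in the core of this cube, and $\partial_1G_\sigma(\xi)=\theta_i$ by \eqref{eq:slope}. If $\sigma\notin Q_j(\xi)$, then $i\le j$ and $\theta_i\ge\theta_j$.
\end{proof}

\subsection{Accurate runs for one anchor and for two anchors}

Fix $M\ge1$ and $\rho>0$. In this subsection, $c$ denotes positive constants that depend only on $M$, $\rho$ and the construction above. Fix a schedule, the numbers $\lambda_k$, and integers $K<K'$ with
\[
\Lambda:=\sum_{k=K}^{K'-1}\lambda_k\le2 .
\]
We call a run of Algorithm 1 \textit{$\varepsilon$-accurate at $\xi$} if its anchor is $u(\xi,\rho)$ and $\|x^k-p(\xi)\|\le\varepsilon$ for $K\le k\le K'$.

A \textit{node} is a triple $(k,t,\ell)$ with $K\le k<K'$, $t\in\Omega_k$ and $1\le\ell\le\gamma(t)$. Its \textit{weight} is $w_k(t)$ and its \textit{label} is $\sigma=t_\ell$. In a given run, its \textit{input} is $v=P_{t_{\ell-1}}\cdots P_{t_1}x^k$, with $v=x^k$ for $\ell=1$, and its \textit{output} is $v^+=P_\sigma v=(\xi^+,y^+)$. Since $C_\sigma$ is the epigraph of a differentiable convex function,
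\begin{equation}\label{eq:rise}
v^+-v=\zeta\,(-\nabla f_\sigma(\xi^+),1)\qquad\text{for some }\zeta\ge0 .
\end{equation}
We call $\zeta$ the \textit{rise} of the node. The rises along a string add up to the change in the last coordinate. For $A\subseteq\R^n$, let $Z(A)$ be the sum of weight times rise over all nodes whose label lies in $A$.

The next lemma says that nearly all the rise of an accurate run comes from labels near $\xi$.

\begin{lem}\label{lem:one}
There is $\varepsilon_0\in(0,1]$, depending only on $d$ and $M$, with the following property. If $\xi\in X_M$, $\varepsilon\le\varepsilon_0$, and a run is $\varepsilon$-accurate at $\xi$, then
\[
|Z(\R^n)-\rho\Lambda|\le4\varepsilon\qquad\text{and}\qquad Z(\R^n\setminus Q_j(\xi))\le\frac{c\,\varepsilon}{\theta_j}\quad\text{for all }j\ge0 .
\]
\end{lem}

\begin{proof}
Write $u=u(\xi,\rho)$ and $p=p(\xi)$. Since $p\in F$, all inputs and outputs, and the points $S_kx^k$ for $K\le k<K'$, lie within $\varepsilon$ of $p$. Summing the identity
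\[
x^{k+1}-x^k=\lambda_k(u-p)+\lambda_k(p-S_kx^k)+(S_kx^k-x^k)
\]
gives
\begin{equation}\label{eq:balance}
\Big\|\Lambda(u-p)+\sum_{k=K}^{K'-1}(S_kx^k-x^k)\Big\|\le2\varepsilon+\Lambda\varepsilon\le4\varepsilon .
\end{equation}
The last coordinate of the vector on the left is $Z(\R^n)-\rho\Lambda$. This proves the first estimate.

Consider a node with label $\sigma$ and positive rise. Its output lies on the boundary of $C_\sigma$ and within $\varepsilon\le1$ of $p$. Hence
\[
G_\sigma(\xi)\le G_\sigma(\xi^+)+\varepsilon=\tfrac12\|\xi^+\|^2-y^++\varepsilon\le(M\sqrt n+3)\,\varepsilon .
\]
Choose $\varepsilon_0$ so that the right-hand side is less than $1/M$. Lemma \ref{lem:onesided} then applies to every node with positive rise.

The vector $\tau:=((1,0,\dots,0),\xi_1)\in\R^n\times\R$ is orthogonal to $u-p$. By \eqref{eq:rise} and the Lipschitz bound on $\nabla f_\sigma$, every node satisfies
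\[
\langle\tau,v^+-v\rangle=\zeta\,\big(\xi_1-\partial_1f_\sigma(\xi^+)\big)\ge\zeta\,\big(\partial_1G_\sigma(\xi)-2\varepsilon\big).
\]
Multiply by the weights and sum over the nodes. Lemma \ref{lem:onesided} and \eqref{eq:balance} give
\[
\theta_j\,Z(\R^n\setminus Q_j(\xi))-2\varepsilon Z(\R^n)\le\sum_{k=K}^{K'-1}\langle\tau,S_kx^k-x^k\rangle\le4\varepsilon\|\tau\| .
\]
Since $Z(\R^n)\le2\rho+4$ and $\|\tau\|\le1+M$, the second estimate follows.
\end{proof}

We say that a string \textit{visits} a cube $Q$ if one of its entries lies in $Q$. Put
\[
V(Q):=\sum_{k=K}^{K'-1}\ \sum_{t\in\Omega_k,\ t\text{ visits }Q}w_k(t).
\]

\begin{lem}\label{lem:two}
Let $Q$ and $Q'$ be siblings of level $j$, let $h:=2^{-j}$, and let $\varepsilon\le\min\{h,\varepsilon_0\}$. Suppose that there are $\varepsilon$-accurate runs at some $\xi\in X_M\cap Q$ and at some $\xi'\in X_M\cap Q'$. Then
\[
\Lambda\le c\Big(\frac{\varepsilon}{\theta_j}+h\sqrt{V(Q)}+h^2V(Q)\Big).
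\]
\end{lem}

\begin{proof}
We mark the quantities of the second run with a prime. The two runs have the same nodes, weights and labels. Since $\|\xi-\xi'\|\le2\sqrt n\,h$, we have $\|u-u'\|\le ch$ and $\|x^K-x'^K\|\le ch$.

Let $E_k$ be the sum of weight times $(\zeta-\zeta')^2$ over the nodes of iteration $k$. Apply \eqref{eq:fne} along each string, keeping only the last coordinate of the difference of the displacements. By convexity of the squared norm,
\[
\|S_kx^k-S_kx'^k\|^2\le\|x^k-x'^k\|^2-E_k .
\]
Using convexity once more, together with $1-\lambda_k\le1$, we obtain
\[
\|x^{k+1}-x'^{k+1}\|^2\le\lambda_k\|u-u'\|^2+\|x^k-x'^k\|^2-E_k .
\]
Consequently,
\begin{equation}\label{eq:energy}
\sum_{k=K}^{K'-1}E_k\le\|x^K-x'^K\|^2+\Lambda\|u-u'\|^2\le ch^2 .
\end{equation}

In each iteration and each string that visits $Q$, call the first node with label in $Q$ an \textit{entry node}. The weights of the entry nodes sum to $V(Q)$. In the first run, the output of an entry node lies in $C_\sigma$ for some $\sigma\in Q$. By \eqref{eq:gap}, it satisfies
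\[
\dist(v^+,F)\le G_\sigma(\xi^+)\le\tfrac12(\sqrt n\,h+\varepsilon)^2\le ch^2 .
\]
By \eqref{eq:fejer}, the rest of the string, however long, moves this point by at most $ch^2$. So the rises of all the later nodes of that string sum to at most $ch^2$. Writing $\omega$ for the weight of a node, we get
\[
Z(Q)\le\sum_{\text{entry nodes}}\omega\,\zeta'+\sum_{\text{entry nodes}}\omega\,|\zeta-\zeta'|+ch^2V(Q).
\]

The labels of the entry nodes lie outside $Q'$. By Lemma \ref{lem:one} for the second run, the first sum is at most $c\varepsilon/\theta_j$. By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the second sum is at most $ch\sqrt{V(Q)}$. On the other hand, Lemma \ref{lem:one} for the first run gives $Z(Q)\ge\rho\Lambda-4\varepsilon-c\varepsilon/\theta_j$. Since $\theta_j<1$, these estimates prove the lemma.
\end{proof}

\subsection{The lower bound for almost every anchor}

\begin{thm}\label{thm:lower}
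Let $d\ge2$ and consider the sets \eqref{eq:sets}. Let $s\in[0,1]$ and let $\alpha$ be as in \eqref{eq:alpha}. Fix any schedule whose $s$-costs $W_k$ are finite, and any numbers $\lambda_k\in[0,1]$ with $\sum_k\lambda_k=\infty$. Then, for Lebesgue almost every anchor $u\notin F$, Algorithm 1 satisfies
\begin{equation}\label{eq:lower}
\limsup_{k\to\infty}\ W_k^{\alpha}\,(\log W_k)^9\,\|x^k-P_F(u)\|=\infty
\end{equation}
for all starting points $x^0\in\R^d$.
\end{thm}

\begin{proof}
Put $\varphi(W):=W^{-\alpha}(\log_2W)^{-9}$, which is decreasing for $W\ge2$. For an integer $M\ge1$, let $U_M$ be the set of anchors $u$ for which some $x^0\in B_M$ gives
\[
\|x^k-P_F(u)\|\le M\varphi(W_k)\qquad\text{for all }k\ge2 .
\]
Each $x^k$ is continuous in $(u,x^0)$ and $B_M$ is compact, so $U_M$ is closed. The sets $U_M$ increase with $M$, and their union contains every anchor for which the conclusion fails.

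The smooth map $(\xi,\rho)\mapsto u(\xi,\rho)$ takes null sets to null sets. By Lemma \ref{lem:onesided} and Fubini's theorem, it therefore suffices to show that
\[
X:=\{\xi\in X_M\mid u(\xi,\rho)\in U_M\}
\]
is null for every $M$ and every $\rho>0$. Suppose that $X$ has positive measure. Below, constants may also depend on $X$.

\medskip
\textit{Step 1: There are many siblings that meet $X$.} Let $\nu_j$ be the number of cubes of level $j$ that meet $X$. The sequence $2^{-jn}\nu_j$ is nonincreasing and is bounded below by the measure of $X$, so it has a positive limit. Let $\mathcal Q_j$ be the collection of cubes of level $j$ that meet $X$ and have a sibling that meets $X$. At most $\nu_{j-1}$ cubes of level $j$ meet $X$ without having such a sibling. Hence, for some $c_0>0$ and all large $j$,
\begin{equation}\label{eq:many}
|\mathcal Q_j|\ge\nu_j-\nu_{j-1}\ge c_0\,2^{jn}.
\end{equation}

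\textit{Step 2: The choice of iterations.} The sets $\mathcal K_L:=\{k\ge2\mid2^L\le W_k<2^{L+1}\}$, $L\ge1$, are finite, possibly empty, intervals of integers that partition $\{2,3,\dots\}$. Since $\sum_k\lambda_k=\infty$, infinitely many $L$ satisfy $\sum_{k\in\mathcal K_L}\lambda_k\ge2L^{-2}$. Take such an $L$, sufficiently large, and put
\[
K:=\min\mathcal K_L,\qquad\varepsilon:=M\varphi(2^L)=M2^{-\alpha L}L^{-9}.
\]
For every $\xi\in X$ there is a run with anchor $u=u(\xi,\rho)$ that stays within $\varepsilon$ of $p=p(\xi)$ for all $k\ge K$. For any one of these runs,
\[
\lambda_k(u-p)=(x^{k+1}-p)-(1-\lambda_k)(S_kx^k-p).
\]
As $\|u-p\|\ge\rho$, this gives $\lambda_k\le2\varepsilon/\rho\le L^{-2}$ for all $k\ge K$.

Let $K'$ be the least integer with $\Lambda=\sum_{k=K}^{K'-1}\lambda_k\ge L^{-2}$. Then $\Lambda\le2$. Omitting the last element of $\mathcal K_L$ reduces the sum of its $\lambda_k$ by at most $L^{-2}$, so $K'\in\mathcal K_L$. In particular, $W_{K'}<2^{L+1}$.

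\medskip
\textit{Step 3: The choice of a cube.} Choose $j$ so that $h=2^{-j}$ satisfies
\[
h\le(2^LL^5)^{-\alpha}<2h .
\]
Then $j\to\infty$ as $L\to\infty$, and $j=O(L)$. Since $\alpha\le1/2$, we obtain
\begin{equation}\label{eq:small}
\frac\varepsilon h\le2ML^{5\alpha-9}\le2ML^{-13/2},\qquad\frac{\varepsilon}{\theta_j}=\frac{\varepsilon\,(j+2)^4}{a\,h}\le cL^{-5/2}.
\end{equation}
A string $t$ visits at most $\min\{|\mathcal Q_j|,\gamma(t)\}\le|\mathcal Q_j|^{1-s}\gamma(t)^s$ cubes of $\mathcal Q_j$. Thus $\sum_{Q\in\mathcal Q_j}V(Q)\le|\mathcal Q_j|^{1-s}W_{K'}$. By \eqref{eq:many}, some $Q\in\mathcal Q_j$ has $V(Q)\le c\,2^Lh^{ns}$. As $2+ns=1/\alpha$, this cube satisfies
\begin{equation}\label{eq:light}
h^2V(Q)\le c\,2^Lh^{1/\alpha}\le cL^{-5}.
\end{equation}

Both $Q$ and one of its siblings contain points of $X$, and there are $\varepsilon$-accurate runs at these points. For large $L$ we have $\varepsilon\le\min\{h,\varepsilon_0\}$. Lemma \ref{lem:two}, \eqref{eq:small} and \eqref{eq:light} now give
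\[
L^{-2}\le\Lambda\le cL^{-5/2},
\]
with $c$ independent of $L$. This is impossible for arbitrarily large $L$.
\end{proof}

The paraboloid has an interior point, so Theorem \ref{thm:upper} applies to the sets \eqref{eq:sets} after a translation. For schedules with bounded $s$-th moments, the two theorems match up to a power of $\log k$.

\section{The optimal exponent for an individual family: The distance to the intersection}\label{sec:individual}

We return to an arbitrary family with $B_r\subseteq F$, and show that the pair of Theorem \ref{thm:upper} gives the best exponent of $\dist(x^k,F)$ for that very family.

\begin{defn}
The \textit{reduction exponent} of the family $(C_i)_{i\in I}$ is
\[
D:=\sup_{R\ge1}\ \limsup_{\delta\downarrow0}\frac{\log N_R(\delta)}{\log(1/\delta)} .
\]
\end{defn}

By Lemma \ref{lem:reduction}, $0\le D\le(d-1)/2$.

\begin{thm}\label{thm:individual}
Let $B_r\subseteq F\ne\R^d$ and $s\in[0,1]$. Consider Algorithm 1 with the standard steering sequence and $x^0=u$. Say that a schedule attains $\beta>0$ if $\dist(x^k,F)=O(k^{-\beta})$ uniformly for $u$ in each bounded set. Then:\\
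(i) The static schedule of Theorem \ref{thm:upper} attains every $\beta<1/(1+sD)$.\\
(ii) No schedule with $s$-costs $W_k=O(k)$ attains any $\beta>1/(1+sD)$.
\end{thm}

\begin{proof}
(i) For $D'>D$ we have $N_R(\delta)=O(\delta^{-D'})$. Use \eqref{eq:upper} with $2^{-j}$ of order $k^{-1/(1+sD')}$, and take $D'$ close to $D$.

(ii) Suppose that a schedule with $W_k=O(k)$ attains $\beta$. We show that $\beta(1+sD)\le1$. The schedule also attains every smaller exponent, so it suffices to treat $\beta<2$. Fix $R\ge1$ so large that $B_R\not\subseteq F$. There is $c_0$ such that $\Delta_l:=\dist(x^l,F)\le c_0(l+1)^{-\beta}$ for all $l\ge0$ and all anchors in $B_{R+1}$.

Let $q\in B_R\setminus F$, $p:=P_F(q)$ and $\varepsilon:=\|q-p\|$. We say that a string \textit{cuts} $q$ if one of its sets does not contain $q$. Let $v_l(q)$ be the total weight of the strings of $\Omega_l$ that cut $q$. A string that does not cut $q$ does not increase the distance to $q$. By \eqref{eq:fejer}, every string satisfies
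\begin{align*}
\|P[t]x-q\|^2-\|x-q\|^2&=\|P[t]x-p\|^2-\|x-p\|^2+2\langle x-P[t]x,q-p\rangle\\
&\le4\varepsilon\dist(x,F).
\end{align*}
Hence $\|S_lx-q\|^2\le\|x-q\|^2+4\varepsilon\,v_l(q)\dist(x,F)$.

Run the algorithm with the anchor $u:=q+(q-p)/\varepsilon\in B_{R+1}$. Then $\|x^0-q\|=1$, and \eqref{eq:normal} gives $\langle u-q,x^l-q\rangle\le\Delta_l-\varepsilon$. Summing \eqref{eq:onestep} over $l=1,\dots,K$ yields
\[
0\le1+4\varepsilon\sum_{l=1}^Kl^2\Delta_{l-1}v_{l-1}(q)+2\sum_{l=1}^K(l+1)(\Delta_l-\varepsilon).
\]
So, with a constant $c_1$ independent of $q$ and $K$,
\[
\varepsilon K^2\le c_1K^{2-\beta}+4c_0\,\varepsilon K^{2-\beta}\sum_{l<K}v_l(q).
\]
Put $\delta:=2c_1K^{-\beta}$. We conclude that
\begin{equation}\label{eq:cover}
\frac1K\sum_{l<K}v_l(q)\ge\pi_K:=\frac{K^{\beta-1}}{8c_0}\qquad\text{whenever }q\in B_R\text{ and }\dist(q,F)\ge\delta .
\end{equation}
Such points $q$ exist for all large $K$, and the left-hand side is at most one. Thus $\beta\le1$, which settles the case $s=0$.

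Let $s>0$, and let $K$ be so large that $\delta\le r$. Let $Y\subseteq B_R$ be a $\delta$-net of $B_R$ with $O(\delta^{-d})$ points. Draw $m:=\lceil\pi_K^{-1}\log(3|Y|)\rceil$ strings independently, each by choosing $l$ uniformly from $\{0,\dots,K-1\}$ and then choosing $t\in\Omega_l$ with probability $w_l(t)$.

By \eqref{eq:cover}, with probability at least $2/3$ every $q\in Y$ with $\dist(q,F)\ge\delta$ is cut by a drawn string. By Markov's inequality, with probability at least $2/3$ the sum of $\gamma(t)^s$ over the drawn strings is at most $3mW_K/K$. Fix an outcome with both properties, and let $J$ be the set of indices in its strings. Since $s\le1$,
\[
|J|^s\le\sum_{t\text{ drawn}}\gamma(t)^s=O(K^{1-\beta}\log K).
\]

Let $x\in B_R\cap\bigcap_{i\in J}C_i$. By convexity, $\bigcap_{i\in J}C_i$ contains the ball of radius $\delta$ about $(1-\delta/r)x$. This ball contains a point $q\in Y$. No drawn string cuts $q$, so $\dist(q,F)<\delta$. Therefore $\dist(x,F)\le(2+R/r)\delta$. We have shown that, for a constant $c_2$,
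\[
N_R(c_2K^{-\beta})^s=O(K^{1-\beta}\log K)\qquad\text{as }K\to\infty .
\]
Since $N_R(\delta)$ is monotone in each of $\delta$ and $R$, and $R$ was arbitrarily large, this gives $sD\le(1-\beta)/\beta$.
\end{proof}

\begin{rem}
Let the $C_i$ be half-spaces whose intersection is the unit ball. Each of them removes from the sphere of radius $1+2\delta$ at most a cap of angular radius $O(\sqrt\delta)$. For $\delta\le1/2$, a $(2,\delta)$-reduction must remove this whole sphere. Hence $D=(d-1)/2$, and the optimal exponent in Theorem \ref{thm:individual} is $2\alpha$. So the dependence on the dimension already occurs for linear constraints.
\end{rem}

\section{Simultaneous and sequential algorithms as special cases}\label{sec:special}

\subsection{The Combettes algorithm}

Combettes' algorithm is Algorithm 1 with $S_k=\sum_{i\in I}w_iP_i$, where the $w_i$ are positive and sum to one. By Theorems \ref{thm:upper} and \ref{thm:lower} with $s=1$, its optimal worst-case exponent, for families with an interior point and predetermined parameters, is $1/(d+1)$. No static pair of finite mean length has a better one.

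Pairs of infinite mean length do give a gain per iteration. On the sets \eqref{eq:sets}, the pair of Theorem \ref{thm:upper} for $s=0$ has error $O(k^{-1/2}\log k)$ for every anchor. In contrast, for any weights and steering sequence and any $\beta>1/(d+1)$, Combettes' algorithm fails to have error $O(k^{-\beta})$ for almost every infeasible anchor.

The next proposition shows that ``almost every'' cannot be replaced by ``every'' here. Its weights are constructed from the solution, so it is not a practical rule for choosing them.

\begin{prop}
Let $B_r\subseteq F$ and fix $u\notin F$. There are weights, depending on $u$, for which Combettes' algorithm with the standard steering sequence satisfies $\|x^k-P_F(u)\|=O(k^{-1/2}\log k)$ for every $x^0$.
\end{prop}

\begin{proof}
Put $p:=P_F(u)$. Then $\langle u-p,p\rangle\ge r\|u-p\|>0$, and $a:=(u-p)/\langle u-p,p\rangle$ belongs to $F^\circ$. As in Lemma \ref{lem:reduction}, for every $j\ge1$ there is a set $J_j$ of at most $d+1$ indices such that $a$ lies within $2^{-j}$ of $\conv\bigcup_{i\in J_j}C_i^\circ$. Choose positive weights with sum one and $w_i\ge c_0j^{-2}$ for $i\in J_j$, where $c_0>0$.

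Let $u,x^0\in B_R$. For $x\in B_R$,
\[
\langle a,x-p\rangle=\langle a,x\rangle-1\le R\,2^{-j}+\frac1r\max_{i\in J_j}\dist(x,C_i).
\]
Put $S:=\sum_iw_iP_i$ and $g(x):=(\sum_iw_i\dist(x,C_i)^2)^{1/2}$. Then $\|Sx-x\|\le g(x)$. Therefore, with $c$ independent of $j$ and $x$,
\[
\langle u-p,Sx-p\rangle\le c\,(2^{-j}+j\,g(x)).
\]
Also, $\|Sx-p\|^2\le\|x-p\|^2-g(x)^2$ by \eqref{eq:fne}. Take squared norms in \eqref{eq:scaled} with $q=p$, and use $2cjlg-l^2g^2\le c^2j^2$. This gives
\[
(l+1)^2\|x^l-p\|^2\le l^2\|x^{l-1}-p\|^2+\|u-p\|^2+2cl\,2^{-j}+c^2j^2 .
\]
Choose $j=\lceil\log_2(l+1)\rceil$ and sum over $l\le k$.
\end{proof}

\subsection{Sequential algorithms}

One step of a static fit method involves infinitely many projections. The exponent $1/(d+1)$ can also be attained when every projection is counted.

\begin{prop}
Let $B_r\subseteq F$ and $R\ge1$. There is a schedule with one string per iteration such that, with the standard steering sequence,
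\[
\|x^k-P_F(u)\|=O\big(W_k^{-1/(d+1)}\big)
\]
uniformly for $u,x^0\in B_R$. Here $W_k$ is the $1$-cost, which equals the number of projections used to compute $x^k$.
\end{prop}

\begin{proof}
In iteration $k$, use the string of Lemma \ref{lem:contract}(ii) for an $(R,1/(k+1))$-reduction of least cardinality. By Lemma \ref{lem:reduction}, $W_k=O(k^{(d+1)/2})$. By Lemma \ref{lem:contract}(ii) and \eqref{eq:fejer}, the numbers $a_k:=(k+1)\dist(x^k,F)$ satisfy $a_{k+1}\le R+2+\frac34a_k$, so they are uniformly bounded. Now \eqref{eq:disttonorm} gives $\|x^k-P_F(u)\|=O(k^{-1/2})$, and the claim follows.
\end{proof}

By Theorem \ref{thm:lower}, no predetermined schedule has a better exponent in the number of projections on the sets \eqref{eq:sets}. This includes the iteration $x^{k+1}=\lambda_ku+(1-\lambda_k)P_{i(k)}x^k$, of Halpern--Lions--Wittmann--Bauschke type, with any predetermined control sequence $(i(k))$.

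Randomizing the control does not help, as long as its distribution does not depend on the anchor. Indeed, for $x^0=u$ the left-hand side of \eqref{eq:lower} is jointly measurable in $u$ and the control. By Fubini's theorem, \eqref{eq:lower} holds almost surely for almost every infeasible anchor.

\section{Concluding comments}

For countable families in $\R^d$ with an interior point, the static scheme of \cite{CN} already contains methods with the best worst-case exponent among all predetermined schedules under the same moment condition. That exponent is set by the dimension and by the moment of the string lengths.

Three questions remain. We have not determined the correct logarithmic factors. For families of half-spaces we have found the optimal exponent of the distance to $F$, in the setting of Theorem \ref{thm:individual}, but not that of the distance to $P_F(u)$, because the proof of Theorem \ref{thm:lower} uses curved sets to prevent cancellation. Finally, our upper bounds rely on an interior point, and it would be interesting to know the optimal exponents under a H\"older error bound in its place.

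\end{document}
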